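\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\SNRW}{\text{SNR}_{\text{WLMF}}}

\begin{document}

\title{Local Minima of Complex-valued CNNs: When Training Yields the Widely Linear Matched Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convolution-activation-pooling chain of a complex-valued convolutional neural network (CNN) can implement the widely linear matched filter (WLMF), but it has not been shown that minimizing a training loss selects this filter. We prove that it does, at \emph{every local minimum} of the expected cross-entropy, for every channel whose response exceeds an explicit threshold, provided that weight decay is measured by output noise power. The result holds for any number of channels, exact max pooling, fully overlapping windows and colored improper Gaussian noise. For full-length filters of prime length and broadband patterns, it sharpens to an all-or-nothing law: either all channels respond only at a polylogarithmic or single-sample level, or every nonzero channel attains the signal-to-noise ratio (SNR) of the WLMF up to an additive logarithmic term. A suitable weight decay excludes the first alternative already at polylogarithmic total SNR, however weak the individual samples are. In the second alternative, a lightly regularized network attains the optimal error exponent. The main tool is a Poincar\'e inequality for the position selected by max pooling.
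\end{abstract}

\section{Introduction}
Stankovi\'c and Mandic \cite{SM} proposed to read a convolutional neural network (CNN) as a bank of matched filters (MFs), in which convolution correlates the data with a template, and the activation and pooling retain the peak. Wang \emph{et al.} \cite{WLMF} carried this view over to complex-valued CNNs by deriving and analyzing the widely linear MF (WLMF). These works, like the construction in \cite{Yan}, show that a CNN \emph{can} perform matched filtering. To interpret a trained network, one also needs to know that the weights selected by the loss \emph{are} matched filters. This is the question addressed here.

The WLMF is defined as follows. Let ${\bf r}_n={\bf x}_n+{\bf v}_n$ be a window of $L$ complex samples of a pattern in possibly improper noise, ending at index $n$. We identify $\mathbb C^L$ with $\mathbb R^{2L}$ and denote by ${\bf R}$ the real covariance matrix of ${\bf v}_n$, which contains both its covariance and its complementary covariance. The augmented vector of \cite{WLMF} is an invertible linear image of the real one, so the WLMF at index $n$ and its output signal-to-noise ratio (SNR) are
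\begin{equation}
\hat\bw\propto{\bf R}^{-1}{\bf x}_n,\qquad \SNRW(n)={\bf x}_n^T{\bf R}^{-1}{\bf x}_n .
\end{equation}
A CNN is told neither the pattern nor its position. Its loss is nonconvex, and noise makes the pooled position jump between overlapping windows. A filter might therefore settle on a blurred mixture of many shifts of the pattern, which would respond to the pattern without resembling it.

Existing analyses do not exclude this. For max pooling, Brutzkus and Globerson \cite{BG21} treat layerwise training on orthogonal patterns in disjoint windows, and list general patterns and overlapping windows as open problems. Disjoint patches also underlie the results in \cite{Karp,Lahoti,Yang} and the recent alignment theorem for sum pooling in \cite{XC}. Overlaps have been studied when the labels come from a teacher network with average pooling \cite{DLT,GKM}, where they can trap gradient descent \cite{BG17}. The closest result in spirit is that of Zhang, Kuo and Wright \cite{ZKW} on noiseless sparse blind deconvolution. They show that, within a sublevel set, the local optima of a quartic objective in a single filter are near shifted truncations of the kernel. We borrow their principle that a balanced mixture of shifts has a direction of negative curvature. Fan \emph{et al.} \cite{Fan} prove that the likelihood of a randomly shifted signal has no spurious optima below a noise level that depends on the signal and the dimension.

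The present work treats the classification loss of the CNN itself, with all layers free and with no condition on the width. Theorem 1 bounds, at any local minimum, the angle between each responsive channel and the WLMF of one window. Theorem 2 establishes an all-or-nothing law for full-length filters, with a threshold that is optimal up to the power of a logarithm. Corollary 2 converts the SNR of the WLMF into the error exponent of the trained network. Two difficulties are specific to max pooling. Its curvature is concentrated on ties between windows, and ties in the rival class create curvature of the unfavorable sign, which can be arbitrarily large. The results concern the expected loss, and we do not analyze training trajectories.

Section II introduces the network and its balance conditions. The local minima are analyzed in Section III, and examples follow in Section IV. Section V discusses the consequences for interpretation, and Section VI concludes.

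\section{Widely linear CNN}
A record of class $y\in\{+,-\}$ is given by
\begin{equation}
r(n)=x_y(n-\tau)+v(n),\qquad n\in\mathbb Z_N,
\end{equation}
where $x_\pm$ are deterministic patterns and the delay $\tau$ is independent of the noise. Detection corresponds to $x_-=0$. The noise is zero-mean Gaussian, its law is invariant under cyclic shifts, and its real covariance matrix ${\bf\Sigma}$ is positive definite. It may be colored and improper.

The real and imaginary parts of a widely linear convolution ${\bf g}_1^H{\bf r}_n+{\bf g}_2^H{\bf r}_n^*$ are two unconstrained real-linear functionals of ${\bf r}_n$, and we count them as two channels. With the split rectified linear unit (ReLU) of \cite{WLMF}, global max pooling and a two-class SoftMax, the difference of the two logits is
\begin{equation}
f=\alpha_0+\sum_i\alpha_i\max_{n\in\mathbb Z_N}\text{ReLU}\big(\ip{\bw_i}{{\bf r}_n}+w_{i0}\big).
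\end{equation}
The number of channels is any positive integer. With $\ell(t)\triangleq\log(1+e^{-t})$ and $E_y$ the expectation in class $y$, the objective is
\begin{equation}\label{eq:loss}
\mathcal L=\sum_yE_y[\ell(yf)]+\frac\lambda2\sum_i\big(\alpha_i^2+\bw_i^T{\bf W}\bw_i+w_{i0}^2\big),
\end{equation}
where $\lambda>0$ and ${\bf W}\succeq{\bf R}$. The main case is ${\bf W}={\bf R}$, which penalizes the output noise power. For white proper noise of unit variance per real component, this is ordinary weight decay. Since $f$ is shift invariant, we may set $\tau=0$.

From now on we write $\bw$ for ${\bf W}^{1/2}\bw$, and put $\bz_n^y\triangleq{\bf W}^{-1/2}{\bf x}^y_n$ and $\bq_n\triangleq{\bf W}^{-1/2}{\bf v}_n$, so that $\Var\ip{\bu}{\bq_n}\le\|\bu\|^2$. For ${\bf W}={\bf R}$, the WLMF at index $k$ is the direction of $\bz_k$, and a filter $\bw$ has output SNR equal to $\SNRW(k)\cos^2\angle(\bw,\bz_k)$ at that index. We represent the ReLU by an additional index $\varnothing$. With ${\bm\xi}_n\triangleq(\bz_n^y+\bq_n,1)$, ${\bm\xi}_\varnothing\triangleq{\bf 0}$ and $\bth\triangleq(\bw,w_0)$, a channel outputs
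\[
M(\bth)\triangleq\max_{n\in\mathbb Z_N\cup\{\varnothing\}}\ip{\bth}{{\bm\xi}_n}.
\]
A channel is \emph{live} if $\alpha_i\ne0$ and $\bth_i\neq{\bf 0}$, and its \emph{own class} is $y=\text{sign}\,\alpha_i$. Let $J_\pm$ be the noise-free values of $M(\bth_i/\|\bth_i\|)$ in the two classes. The \emph{contrast} of the channel is $D_i\triangleq J_y-J_{-y}$.

The patterns enter the analysis through three numbers. With $\bar\bz$ denoting a nonzero window scaled to unit norm, the \emph{redundancy} and the \emph{cross-talk} are
\begin{equation}
B\triangleq\max_y\Big\|\sum_{n:\,\bz_n^y\ne{\bf 0}}\bar\bz_n^y(\bar\bz_n^y)^T\Big\|,\qquad
\chi\triangleq\max_{y,k,n}|\ip{\bar\bz_k^y}{\bz_n^{-y}}|.
\end{equation}
The \emph{spectral peak} $P$ is the least constant such that
\begin{equation}\label{eq:P}
\sum_{\tau\in\mathbb Z_N}\ip{{\bf h}}{x_y(\cdot-\tau)}^2\le P\,{\bf h}^T{\bf\Sigma}{\bf h}\qquad\text{for all }{\bf h}\in\mathbb R^{2N}\text{ and both }y.
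\end{equation}
In particular, $\sum_n\ip{\bu}{\bz_n^y}^2\le P\|\bu\|^2$. We also put
\[
\kappa\triangleq\lambda_{\max}({\bf W})/\lambda_{\min}({\bf\Sigma}),\qquad
\Lambda\triangleq\log\big(N(2+P)(2+1/\lambda)\big),\qquad \nu\triangleq C_0\sqrt\Lambda,
\]
where the absolute constant $C_0$ is fixed next. The letter $C$ denotes absolute constants that may change between occurrences.

Write the noise as a linear image of a standard Gaussian vector $\bg$. We use two classical facts \cite{BLM}. First, $E[e^{t(F-EF)}]\le e^{t^2/2}$ for every 1-Lipschitz $F(\bg)$. Second, a set of Gaussian measure $p$ has Gaussian perimeter at least $\sqrt{2/\pi}\min(p,1-p)$. Let $\zeta$ be the largest absolute value among at most $3N^2$ centered 1-Lipschitz functions of $\bg$. By the first fact, for any constant $A$ we can choose $C_0\ge1$ such that $E\zeta\le\nu$ and
\begin{equation}\label{eq:tail}
E\big[(1+\zeta)^21_{\zeta>\nu}\big]\le e^{-A\Lambda},\qquad
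\varphi(t)\,E\big[(1+\zeta)^21_{\zeta>\nu}\,\big|\,\ip{{\bf e}}{\bg}=t\big]\le e^{-A\Lambda}
\end{equation}
for all $t$ and all unit vectors ${\bf e}$, where $\varphi$ is the standard normal density. For the second bound, note that the conditional law of $\zeta$ is dominated by the law of $\zeta(\bg)+|\ip{{\bf e}}{\bg}|+|t|$. Then use concentration if $|t|\le\nu/2$, and the factor $\varphi(t)$ otherwise.

The bounds \eqref{eq:tail} will only be multiplied by factors of size $e^{C\Lambda}$, with $C$ independent of $A$. We fix $A$ so large that all these products are at most $e^{-2\Lambda}$. Such terms are called \emph{negligible} and are denoted by $\epsilon_0$.

\textit{Lemma 1}: Consider a local minimum of \eqref{eq:loss} with a live channel, and let $s\triangleq1/(1+e^{yf})$. Then $|\alpha_i|=\|\bth_i\|$ for all $i$, and $E_+[s]=E_-[s]\triangleq m$. With $\Delta\triangleq\lambda/m\ge\lambda$ and $\Gamma\triangleq\sum_i\alpha_i^2$, we have
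\begin{equation}\label{eq:balance}
\log\frac1m\le C\Lambda,\qquad \Gamma\le\frac2\Delta\log\frac1m\le\frac1\lambda,\qquad |D_i-\Delta|\le3\nu\ \text{ for every live channel}.
\end{equation}

\textit{Proof:} The rescaling $(t\alpha_i,\bth_i/t)$ leaves $f$ unchanged, which gives the familiar balance $|\alpha_i|=\|\bth_i\|$. Differentiation in $\alpha_0$ gives $E_+[s]=E_-[s]$. Differentiation in $\alpha_i$ gives, for a live channel of own class $y$ and $M=M(\bth_i/\|\bth_i\|)$,
\begin{equation}\label{eq:dual}
\lambda=E_y[sM]-E_{-y}[sM].
\end{equation}
Since $M\ge0$ and $s^2\le s$, the Cauchy--Schwarz inequality yields $\lambda\le\sqrt m(1+\sqrt P+\sqrt N)$, which is the first bound. Upon multiplying \eqref{eq:dual} by $\alpha_i^2$ and summing over $i$, we obtain $\lambda\Gamma=\sum_yE_y[s\,yf]$. As $yf\le\log(1/s)$, Jensen's inequality gives $\lambda\Gamma\le2m\log(1/m)\le1$. Finally, $|M-J_\pm|\le\zeta$ in the respective class, where $\zeta$ is the largest absolute noise output of the normalized filter. Since $E_\pm[s\zeta]/m\le\nu+\epsilon_0$, dividing \eqref{eq:dual} by $m$ gives the last bound. \hfill\qedsymbol

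\textit{Remark 1}: All live channels have nearly the same contrast, which is at least $\lambda-3\nu$. Moreover, $f$ is a $\Gamma$-Lipschitz function of $\bg$ with $\Gamma\le C\Lambda/\Delta$, whatever the number of channels. This is why the width does not appear in what follows.

\section{Analysis of the local minima}
We first consider filters that are short compared with the record.

\textit{Theorem 1}: Let each pattern occupy at most $L$ consecutive samples, and let $N\ge4L$. At every local minimum of \eqref{eq:loss}, for every live channel with contrast $D\ge C\Lambda^{3/2}$, there is a window $\bz_k$ of its own pattern such that $\ip{\bw}{\bz_k}\ge(D-3\nu)\|\bth\|$ and
\begin{equation}\label{eq:main}
\sin^2\angle(\bw,\bz_k)\le\frac{C\Lambda}{D}\Big[B+\sqrt B\,(1+\chi)\min\Big\{\frac P{D^2},\,L\sqrt\kappa\Big\}\Big].
\end{equation}

The proof requires some definitions and three lemmas. Fix a local minimum and a live channel with $D\ge C\Lambda^{3/2}$, where $C$ is large. By symmetry, let its own class be $+$. Put $\gamma\triangleq\alpha^2\le\Gamma$, and from here on let $\bth=(\bw,w_0)$ denote its parameter vector scaled to unit norm. Write
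\[
\bz_n\triangleq\bz_n^+,\qquad J\triangleq J_+\ge D,\qquad a_n\triangleq\ip{\bw}{\bz_n},\qquad Y_n\triangleq\ip{\bth}{{\bm\xi}_n},\qquad G_n\triangleq\ip{\bw}{\bq_n}.
\]
For a test direction $\bu\in\mathbb R^{2L}$, write
\[
b_n\triangleq\ip{\bu}{\bz_n},\qquad H_n\triangleq\ip{\bu}{\bq_n},\qquad U_n\triangleq\ip{\bu}{\bz_n^y+\bq_n},\qquad \chi_u\triangleq\max_n|\ip{\bu}{\bz_n^-}|.
\]
All of $a_n,Y_n,G_n,b_n,H_n,U_n$ are zero at $n=\varnothing$. Let $\sigma_{jk}^2\triangleq\Var(G_j-G_k)$ and $\delta\triangleq\min_{j\ne k}\sigma_{jk}\le1$, where the indices include $\varnothing$. The three lemmas assume the following orbit condition:
\begin{equation}\label{eq:orbit}
\text{for every lag }h\ne0,\text{ every orbit of }n\mapsto n+h\text{ in }\mathbb Z_N\text{ contains an index with }|a_n|\le J/4 .
\end{equation}

\textit{Lemma 2}: We have $\delta\ge J^2/(11P)$, and no three of the variables $G_n$, including $G_\varnothing$, are collinear.

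\textit{Proof:} Apply \eqref{eq:P} to the filter placed at one position, and to the difference of two placements. For $j,k\in\mathbb Z_N$ and $h=j-k\neq0$, this gives
\begin{equation}\label{eq:energy}
\sum_na_n^2\le P\sigma_{k\varnothing}^2\le P,\qquad \sum_n(a_n-a_{n+h})^2\le P\sigma_{jk}^2 .
\end{equation}
Some $a_n$ is at least $J-1\ge J/2$. Hence $\sigma_{k\varnothing}\ge J^2/(4P)$, and by \eqref{eq:orbit} and the Cauchy--Schwarz inequality,
\[
3J^2/16\le\sum_n|a_n^2-a_{n+h}^2|\le2P\sigma_{jk}.
\]
The $G_n$ with $n\in\mathbb Z_N$ are thus distinct points on a sphere centered at $G_\varnothing=0$, so a collinear triple would require $G_j=-G_k$. In that case \eqref{eq:P} gives $a_{n+h}=-a_n$ for all $n$, contrary to \eqref{eq:orbit}. \hfill\qedsymbol

The pooled index $n_*\triangleq\arg\max_nY_n$ is therefore almost surely unique. Put $\omega\triangleq s/m$. In each class, let $\zeta$ be the largest absolute value among the standardized nonzero differences $G_j-G_k$ and $H_j-H_k$ and the variable $(\log\omega-E\log\omega)/\Gamma$. Since $E\omega=1$, we have $-\Gamma^2/2\le E\log\omega\le0$. By Lemma 1, $\Gamma\nu$ is as small an absolute constant as we wish, so that
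\begin{equation}\label{eq:weight}
1/e\le\omega\le e\quad\text{on }\{\zeta\le\nu\}.
\end{equation}
Define the probability distribution $p_n\triangleq E_+[\omega1_{n_*=n}]$, and likewise $p_n^-$ in class $-$. Apart from a negligible mass, $p$ is supported on
\[
S\triangleq\{n\in\mathbb Z_N:\ a_n+w_0\ge J-2\nu\}.
\]
Stationarity in the channel parameters reads $\Delta\bth=E_+[\omega{\bm\xi}_{n_*}]-E_-[\omega{\bm\xi}_{n_*}]$. For every unit $\bu$ we have $E_\pm[\omega|H_{n_*}|]\le\nu+\epsilon_0$, and therefore
\begin{equation}\label{eq:first}
\Delta\bw=\sum_np_n\bz_n-\sum_np_n^-\bz_n^-+{\bf e},\qquad\|{\bf e}\|\le3\nu,\qquad|w_0|\le1/\Delta .
\end{equation}
In particular, $\|\bw\|^2\ge3/4$. Equation \eqref{eq:first} still allows a mixture of shifts. To exclude it, we turn to the curvature.

In class $y$, let $\mu_{jk}^y$ be the Gaussian surface measure on the tie set $\{Y_j=Y_k=M\}$, divided by $\sigma_{jk}$, and let $c_{jk}^y$ be its total mass. By Lemma 2 and the second bound in \eqref{eq:tail}, the region $\{\zeta>\nu\}$ contributes negligibly to all integrals against $\mu_{jk}^y$ below. Sums over $\{j,k\}$ run over unordered pairs of indices, including $\varnothing$.

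\textit{Lemma 3 (Poincar\'e inequality for the pooled position)}: In each class, $\sum_{\{j,k\}}c_{jk}^y\sigma_{jk}^2\le\nu$. Moreover, for every unit $\bu$,
\begin{equation}\label{eq:poincare}
\Var_p(b)\le C\nu\,\mathcal E+\epsilon_0,\qquad \mathcal E\triangleq\sum_{\{j,k\}}c_{jk}^+(b_j-b_k)^2 .
\end{equation}

\textit{Proof:} Gaussian integration by parts on the polyhedron $\{n_*=k\}$ gives
\begin{equation}\label{eq:stein}
E_y[G_k1_{n_*=k}]=\sum_{j\ne k}c_{jk}^y\,\text{Cov}(G_k,G_k-G_j).
\end{equation}
Summation over $k$ yields $\sum c_{jk}^y\sigma_{jk}^2=E_y[G_{n_*}]\le\nu$. For $k\in\mathbb Z_N$ we have $\Var G_k\ge\Var G_j$, so the covariance in \eqref{eq:stein} is at least $\sigma_{jk}^2/2$. Hence
\begin{equation}\label{eq:degree}
\sum_{j\ne k}c_{jk}^+\sigma_{jk}^2\le2\nu\,{\Pr}_+(n_*=k)+\epsilon_0 .
\end{equation}
This also holds for $k=\varnothing$, because in class $+$ the event $M=0$ forces $\zeta\ge J>\nu$.

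We now follow Cheeger's argument \cite{Cheeger}. Subtract from all $b_n$ a median of $b_{n_*}$ in class $+$, and put $V\triangleq E_+[b_{n_*}^2]$. Apply the isoperimetric inequality to the level sets of $b_{n_*}|b_{n_*}|$ and integrate over the levels. Together with the Cauchy--Schwarz inequality and \eqref{eq:degree}, this gives
\[
V\le\sqrt{\pi/2}\sum_{\{j,k\}}c_{jk}^+\sigma_{jk}|b_j-b_k|\,(|b_j|+|b_k|)\le\sqrt{\pi/2}\;\mathcal E^{1/2}(4\nu V+\epsilon_0)^{1/2}.
\]
Thus $V\le C\nu\mathcal E+\epsilon_0$. Finally, $\Var_p(b)\le eV+\epsilon_0$ by \eqref{eq:weight}. \hfill\qedsymbol

\textit{Lemma 4}: Let $\bu^\perp\triangleq(\bu,0)-\ip{\bu}{\bw}\bth$ and $\mathcal K(\bu)\triangleq\sum_y\sum_{\{j,k\}}c_{jk}^y\Var(H_j-H_k)$. Then, for every $\bu$,
\begin{equation}\label{eq:key}
\Var_p(b)\le C\Big[\nu\Delta\|\bu^\perp\|^2+\nu^3\mathcal K(\bu)+\frac{\nu^2\chi_u^2}{\delta^2}+\nu^2\|\bu\|^2\Big].
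\end{equation}

\textit{Proof:} By homogeneity, let $\|\bu\|=1$. Put $U_n^\perp\triangleq U_n-\ip{\bu}{\bw}Y_n$ and $M_t\triangleq M(\bth+t\bu^\perp)=\max_n(Y_n+tU_n^\perp)$. We first show that
\begin{equation}\label{eq:ties}
\lim_{t\downarrow0}t^{-2}E_y\big[\omega(M_t+M_{-t}-2M)\big]=\mathcal T_y\triangleq\sum_{\{j,k\}}\int\omega\,(U_j-U_k)^2\,d\mu_{jk}^y .
\end{equation}
Call an output close if it lies within $2t\max_n|U_n^\perp|$ of the maximum. If only one output is close, the second difference vanishes. If exactly $Y_j$ and $Y_k$ are close, it equals $(t|U_j^\perp-U_k^\perp|-|Y_j-Y_k|)_+$. Integration across the hyperplane $Y_j=Y_k$, on which $U_j^\perp-U_k^\perp=U_j-U_k$, gives the corresponding term of \eqref{eq:ties} in the limit. On $\{\|\bg\|\le t^{-0.1}\}$, Lemma 2 shows that three outputs are close with probability $O(t^{1.8})$, while the second difference is $O(t^{0.9})$. This event and the event $\{\|\bg\|>t^{-0.1}\}$ both contribute $o(t^2)$, which proves \eqref{eq:ties}.

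Since $\bu^\perp\perp\bth$, stationarity shows that $\bar U\triangleq E_y[\omega U_{n_*}^\perp]$ is the same in both classes. Add $t\alpha\bu^\perp$ to the unscaled channel parameters, and add $-t\gamma\bar U$ to $\alpha_0$. This changes $f$ by $\gamma(M_t-M-t\bar U)$. At a local minimum, the second difference of $\mathcal L$ along this line is nonnegative. Expand $\ell$ to second order, using $\ell'(yf)=-s$ and $\ell''(yf)\le s$, divide by $t^2\gamma m$ and let $t\downarrow0$. We obtain
\begin{equation}\label{eq:second}
\mathcal T_+\le\mathcal T_-+\Delta\|\bu^\perp\|^2+\gamma\sum_yE_y\big[\omega(U_{n_*}^\perp-\bar U)^2\big].
\end{equation}
The last sum consists of two weighted variances. Since $|H_{n_*}|\le\zeta$ and $|Y_{n_*}-J_y|\le\zeta$, it is at most $C(\Var_p(b)+\chi_u^2+\nu^2)$.

On $\{\zeta\le\nu\}$ we have \eqref{eq:weight} and $(H_j-H_k)^2\le\nu^2\Var(H_j-H_k)$. Also, $\sum c_{jk}^-\le\nu/\delta^2$ by Lemma 3. Consequently,
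\[
\mathcal E\le2e\,\mathcal T_++2\nu^2\mathcal K(\bu)+\epsilon_0,\qquad
\mathcal T_-\le C\big(\nu\chi_u^2/\delta^2+\nu^2\mathcal K(\bu)\big)+\epsilon_0 .
\]
Insert these bounds and \eqref{eq:second} into \eqref{eq:poincare}. As $C\nu\gamma\le1/2$, the term $C\nu\gamma\Var_p(b)$ is absorbed by the left-hand side, and \eqref{eq:key} follows. \hfill\qedsymbol

\textit{Proof of Theorem 1:} At least $N/2$ consecutive windows of the pattern vanish. Every orbit with $h\ne0$ meets them, so \eqref{eq:orbit} holds.

We first bound $\delta$. Let ${\bf h}\in\mathbb R^{2N}$ be the zero-padded filter in the original coordinates, so that $\|{\bf h}\|^2\ge3/(4\lambda_{\max}({\bf W}))$. From any tap, the orbit of a lag $h\neq0$ leaves the support of ${\bf h}$ within $L$ steps. Telescoping gives $\|{\bf h}\|\le L\|{\bf h}-{\bf h}(\cdot+h)\|$, whence $\delta\ge1/(2L\sqrt\kappa)$. With Lemma 2,
\begin{equation}\label{eq:delta}
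1/\delta\le C\min\{P/D^2,\,L\sqrt\kappa\}.
\end{equation}

Next, $a_n\ge J/2$ on $S$, so the definition of $B$ gives $\sum_{n\in S}\|\bz_n\|^{-2}\le4B/J^2$. Since $p(S)\ge1/2$, there is $k\in S$ with
\begin{equation}\label{eq:heavy}
p_k\|\bz_k\|^2\ge J^2/(8B).
\end{equation}
It satisfies $a_k\ge J-3\nu\ge D-3\nu$ and $\Delta\le a_k+6\nu$. Choose $\bu=\bar\bz_k$, and define the acute angle $\phi$ by $\cos\phi=\ip{\bu}{\bw}$. Then $\angle(\bw,\bz_k)\le\phi$, $\|\bu^\perp\|=\sin\phi$ and $\chi_u\le\chi$. The inner product of \eqref{eq:first} with $\bu$ gives
\[
\sum_np_nb_n\le\Delta\cos\phi+\chi+3\nu\le\|\bz_k\|\cos^2\phi+\chi+9\nu .
\]
Since $b_k=\|\bz_k\|$, it follows that $\sqrt{p_k}\,\|\bz_k\|\sin^2\phi\le\sqrt{\Var_p(b)}+\chi+9\nu$. By Lemma 3, $\mathcal K(\bu)\le8\nu/\delta^2$. Therefore \eqref{eq:key} and \eqref{eq:heavy} yield
\[
\frac{D\sin^2\phi}{\sqrt{8B}}\le C\sqrt{\nu D}\,\sin\phi+\frac{C\nu^2(1+\chi)}\delta .
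\]
Solving this quadratic inequality gives $D\sin^2\phi\le C\big(B\nu+\sqrt B\,\nu^2(1+\chi)/\delta\big)$, and \eqref{eq:delta} completes the proof. \hfill\qedsymbol

The next result shows that the required contrast is enforced by the weight decay, or by global optimality. It does not depend on the relation between $L$ and $N$. Let $D_{\max}$ be the largest contrast that any channel can have. The choice $\bth=(\bar\bz_k^y,0)$ shows that $D_{\max}\ge\max_{y,k}\|\bz_k^y\|-\chi$.

\textit{Corollary 1}: Let $\lambda<D_{\max}/2-\nu$. Then every local minimum has a live channel, and all its live channels have $D\ge\lambda-3\nu$. At a global minimum, they all have $D\ge D_{\max}-16\nu$.

\textit{Proof:} At a local minimum without live channels, all parameters vanish and $s=1/2$. Switching on a channel of contrast $D_{\max}$ with $|\alpha|=\|\bth\|=t$ changes $\mathcal L$ by at most $t^2(\lambda-D_{\max}/2+\nu)+O(t^4)<0$, a contradiction. The first bound on $D$ then follows from Lemma 1.

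Now suppose that $\Delta\le D_{\max}-13\nu$. By Lemma 1, the noise-free values of $f$ in the two classes differ by $\sum_i\alpha_i^2D_i\le\Gamma(\Delta+3\nu)$. Let $f'$ have a single live channel, of contrast $D_{\max}$, with $\alpha^2=\|\bth\|^2=\Gamma$, so that the penalty is unchanged. Its output bias can be chosen so that $X\triangleq y(f'-f)/\Gamma$ has noise-free value at least $5\nu$ in both classes. Then $E_y[X]\ge3\nu$ and $X$ is 2-Lipschitz, so $X\ge3\nu-2\zeta$ with $\zeta=|X-E_y[X]|/2$. Since $\ell$ is decreasing and 1-Lipschitz, and $\ell(yf)-\ell(yf+\Gamma)\ge s\Gamma/(1+\Gamma)$, the loss of each class decreases by at least $m\Gamma(1-\epsilon_0)/(1+\Gamma)>0$. A global minimum therefore has $\Delta>D_{\max}-13\nu$. \hfill\qedsymbol

\textit{Remark 2}: The factor $1/\delta$ in the proof of Theorem 1 accounts for filters that are almost invariant under a shift. For these, the noise alone produces many ties, and hence large curvature. We next show that, for full-length filters and broadband patterns, responsive channels of this kind cannot occur at a local minimum.

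Let $L=N$, $x_-=0$ and ${\bf W}={\bf R}$. The noise $\bq_n$ is then white, and $\bz_{n+h}={\bf T}^h\bz_n$ and $\bq_{n+h}={\bf T}^h\bq_n$ for the orthogonal cyclic shift ${\bf T}$. In particular, $\SNRW=\|\bz_n\|^2$ for all $n$. Let ${\bf Z}$ be the matrix with columns $\bz_n$. The Gram matrix ${\bf Z}^T{\bf Z}$ is circulant, and its eigenvalues form the widely linear signal-to-noise spectrum, whose maximum is $P$. We assume that all of them lie in $[P/\beta,P]$ for some $\beta\geq1$.

\textit{Theorem 2}: In this setting, let $N$ be prime and put $D_0\triangleq C\big(\beta^2\Lambda^{3/2}+\sqrt{P/N}\big)$, with a sufficiently large absolute constant $C$. At every local minimum of \eqref{eq:loss}, either all live channels have contrast below $D_0$, or every live channel has, at some index $k$, the output SNR
\begin{equation}\label{eq:aon}
\frac{\ip{\bw}{\bz_k}^2}{\|\bw\|^2}\ge\SNRW-16\nu^2,
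\end{equation}
and $\Delta\ge\sqrt{\SNRW}-4\nu$. If $2D_0\le\lambda\le\sqrt{\SNRW}/4$, then every local minimum has a live channel and satisfies the second alternative.

\textit{Proof:} The last assertion follows from the first and Corollary 1. Suppose that some live channel has contrast at least $D_0$. By Lemma 1, all live channels have $D\ge D_0/2$. Their own class is $+$, since $J_-\le1$. Fix one of them. As $N$ is prime, every orbit is all of $\mathbb Z_N$, and $\min_n|a_n|\le\sqrt{P/N}\le J/4$. Hence \eqref{eq:orbit} holds.

Put $d(h)\triangleq\|\bw-{\bf T}^h\bw\|$, so that $\sigma_{jk}=d(j-k)$ and $d$ is even and subadditive. Let $V_r\triangleq\{h\in\mathbb Z_N:d(h)\le r\}$ and $\varepsilon\triangleq1/(300\beta)$. With ${\bf p}\triangleq(p_n)_{n\in\mathbb Z_N}$, equation \eqref{eq:first} becomes $\Delta\bw={\bf Zp}+{\bf e}$.

\textit{Step 1): $V_{1/2}$ is small.} For $h\in V_{1/2}$,
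\[
\sum_np_na_{n+h}=\ip{\bw}{{\bf T}^h{\bf Zp}}\ge\Delta\big(\|\bw\|^2-d(h)^2/2\big)-3\nu\ge\Delta/2 .
\]
The squares of the left-hand side sum over $h$ to at most $\sum_na_n^2\le P$. Therefore
\begin{equation}\label{eq:upper}
|V_{1/2}|\le4P/\Delta^2<N .
\end{equation}

\textit{Step 2): $V_\varepsilon$ is almost as large.} We use a random Fourier feature \cite{RR} of the shifted filters, $\psi_n\triangleq\cos(\ip{{\bf T}^n\bw}{\bg'}/\varepsilon+\vartheta)$. Here $\bg'$ is standard Gaussian and $\vartheta$ is an independent uniform phase. Then
\begin{equation}\label{eq:psi}
E_\psi(\psi_j-\psi_k)^2=1-e^{-d(j-k)^2/(2\varepsilon^2)}\le\frac{d(j-k)^2}{2\varepsilon^2}.
\end{equation}
Put $b_n=a_n\psi_n$. This is the response of the direction $\bu={\bf Z}({\bf Z}^T{\bf Z})^{-1}{\bf b}$. The map ${\bf b}\mapsto\bu$ commutes with shifts and has squared norm at most $\beta/P$. By \eqref{eq:energy} and \eqref{eq:psi}, $\|\bu\|^2\le\beta$ and
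\[
E_\psi\|\bu-{\bf T}^h\bu\|^2\le\frac{2\beta}P\Big(Pd(h)^2+P\frac{d(h)^2}{2\varepsilon^2}\Big)\le\frac{3\beta}{\varepsilon^2}d(h)^2 .
\]
Thus $E_\psi\Var(H_j-H_k)\le3\beta\sigma_{jk}^2/\varepsilon^2$ for all pairs. This includes the pairs with $\varnothing$, for which $\sigma_{k\varnothing}^2\ge3/4$. Lemma 3 now gives $E_\psi\mathcal K(\bu)\le6\beta\nu/\varepsilon^2$, with no dependence on $\delta$.

Set $\psi_\varnothing=0$. On $S$ we have $|b_n-J\psi_n|\le3\nu$, so $J^2\Var_p(\psi)\le2\Var_p(b)+C\nu^2$. Apply Lemma 4, with $\chi_u=0$, to each realization of $\psi$ and average. This yields
\[
E_\psi\Var_p(\psi)\le C\beta\Big(\frac\nu D+\frac{\nu^4}{\varepsilon^2D^2}\Big).
\]
Now $\Var_p(\psi)=\frac12\sum_{j,k}p_jp_k(\psi_j-\psi_k)^2$, the expectation in \eqref{eq:psi} exceeds $1/3$ when $j-k\notin V_\varepsilon$, and $p_\varnothing$ is negligible. By the choice of $D_0$, we conclude that
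\begin{equation}\label{eq:conc}
\sum_{j-k\in V_\varepsilon}p_jp_k\ge1-\eta,\qquad\eta\triangleq\frac1{100\beta}.
\end{equation}
The left-hand side is at most $|V_\varepsilon|\,\|{\bf p}\|^2$, while $(P/\beta)\|{\bf p}\|^2\le\|{\bf Zp}\|^2\le4\Delta^2$. Together with \eqref{eq:upper}, this gives
\begin{equation}\label{eq:growth}
|V_{1/2}|\le32\beta\,|V_\varepsilon| .
\end{equation}

\textit{Step 3): $V_\varepsilon=\{0\}$.} Suppose that $V_\varepsilon$ contains $h\ne0$. The sequence $d(ih)$, $i=0,1,\dots$, starts at zero and moves by at most $\varepsilon$ at each step. It eventually exceeds $1/2$, by \eqref{eq:upper} and the primality of $N$. For each integer $0\le t\le37\beta$ we can thus choose $h_t$ with $4t\varepsilon\le d(h_t)\le(4t+1)\varepsilon$. On the translate $h_t+V_\varepsilon$, the values of $d$ lie in $[(4t-1)\varepsilon,(4t+2)\varepsilon]$. These translates are therefore disjoint and contained in $V_{1/2}$. There are more than $37\beta$ of them, which contradicts \eqref{eq:growth}.

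\textit{Step 4): One window always wins.} By Step 3 and \eqref{eq:conc}, some $p_k$ is at least $1-\eta$, so $\|\Delta\bw-\bz_k\|\le2\eta\sqrt P+3\nu$. Note that $D\le1+\sqrt P$ and $\Delta\le2\sqrt P$. For $j\ne k$ we have $\|\bz_k-\bz_j\|\ge\sqrt{2P/\beta}\ge4\|\Delta\bw-\bz_k\|$. Since $\ip{\bz_k}{\bz_k-\bz_j}=\|\bz_k-\bz_j\|^2/2$, it follows that
\[
a_k-a_j\ge\frac{\|\bz_k-\bz_j\|^2}{4\Delta}\ge\frac{\sqrt P}{4\beta}>2\nu .
\]
Hence $S=\{k\}$, so $1-p_k$ is negligible and $\|\Delta\bw-\bz_k\|\le4\nu$. This gives the bound on $\Delta$. It also shows that $\bz_k$ lies within $4\nu$ of the line spanned by $\bw$, which is \eqref{eq:aon}. \hfill\qedsymbol

\textit{Remark 3}: For bounded $\beta$ and bounded SNR per sample, the interval for $\lambda$ in Theorem 2 is nonempty once $\SNRW\ge C_\beta\log^3N$. This is optimal up to the exponent. Indeed, write $\mathsf S=\SNRW$ and let the delay be uniform. The chi-square divergence between the two classes is $N^{-1}\sum_h(e^{\ip{\bz_0}{\bz_h}}-1)\le(P+P\mathsf Se^{\mathsf S})/N$, because $\sum_h\ip{\bz_0}{\bz_h}\le P$ and $\sum_h\ip{\bz_0}{\bz_h}^2\le P\mathsf S$. Since $P\le\beta\mathsf S$, it tends to zero when $\mathsf S\le\frac12\log N$. In that regime no detector is asymptotically better than guessing.

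\section{Examples of trained WLMFs}
The following examples take ${\bf W}={\bf R}$.

\noindent{\bf Short filters.} For the detection of an arbitrary pattern of length at most $L$, we have $B\le2L$ and $\chi=0$. Theorem 1 gives $\sin^2\angle(\bw,\bz_k)\le C\Lambda L^{3/2}\sqrt\kappa/D$. No incoherence between the shifts of the pattern is needed, and the record length enters only through $\Lambda$.

\noindent{\bf Long codes below the noise floor.} Consider the identification of two independent, uniformly random quadrature phase-shift keying codes of length $L\le N/4$. Let the noise be white and proper with ${\bf R}={\bf I}$, let the power per sample be $\varrho\le1$, and put $\mathsf S=L\varrho$. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-1/N$. The cross-talk satisfies $\chi^2\le C\varrho\log N$, and every leading or trailing code segment of length $i$ has an $N$-point energy spectrum bounded by $C\varrho i\log N$. In particular, $P\le C\mathsf S\log N$.

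The windows containing between $i/2$ and $i$ leading samples are windows of the leading segment of length $i$. They therefore contribute at most $C\log N$ to $B$, and the same holds for trailing samples. A sum over dyadic ranges gives $B\le C\log^2N$. For $C\log^{3/2}N\le\lambda\le\sqrt{\mathsf S}/4$, Theorem 1 and Corollary 1 show that every local minimum has a live channel, and that all its live channels satisfy
\[
\sin^2\angle(\bw,\bz_k)\le C\,\mathsf S\,\lambda^{-3}\log^{7/2}N .
\]
With $\lambda=\sqrt{\mathsf S}/4$, every local minimum is asymptotically a bank of WLMFs as soon as $\mathsf S/\log^7N\to\infty$. The SNR per sample may tend to zero almost as fast as $1/L$.

\noindent{\bf Improper noise.} Let the pattern have prime length $N$ and a flat spectrum, as a Zadoff--Chu sequence does. Let the noise be doubly white with degree of impropriety $\rho<1$. The shifts of the pattern are orthogonal and ${\bf\Sigma}$ has condition number $(1+\rho)/(1-\rho)$, so Theorem 2 applies with this value of $\beta$. By \eqref{eq:aon}, each matched channel realizes the entire SNR gain of the WLMF derived in \cite{WLMF}, up to $O(\Lambda)$.

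\section{Interpretation of trained complex-valued CNNs}
The simulations in \cite{WLMF} suggest that the SNR of the WLMF governs the classification ability of the network. The next result makes this quantitative.

\textit{Corollary 2}: At a local minimum with a live channel, each class has error probability
\begin{equation}
{\Pr}_y(yf\le0)\le\exp\Big(-\frac18\Big[\Delta\Big(1-\frac{\log2}{\log(\Delta/\lambda)}\Big)-2\Big]_+^2\Big).
\end{equation}
In the second alternative of Theorem 2, if $\SNRW\to\infty$ and $\lambda=o(\sqrt{\SNRW})$, the average error is $\exp(-(1+o(1))\SNRW/8)$. No detector has a better exponent.

\textit{Proof:} Let $\bar f\triangleq E_y[yf]$. Jensen's inequality and $\Var f\le\Gamma^2$ give
\[
\log(1/m)\le E_y\log(1+e^{yf})\le\max(\bar f,0)+\log2+\Gamma .
\]
Suppose that the square bracket is positive. Then, by the bound on $\Gamma$ in \eqref{eq:balance}, $\bar f/\Gamma$ is at least half of it. The first claim follows from ${\Pr}_y(yf\le0)\le e^{-\bar f^2/(2\Gamma^2)}$. In Theorem 2 we have $\Delta\ge\sqrt{\SNRW}-4\nu$ and $\nu=O(\SNRW^{1/6})$, which gives the upper bound on the error. Conversely, even when the pattern and its delay are known, the least average error is the standard normal tail at $\sqrt{\SNRW}/2$. \hfill\qedsymbol

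\textit{Remark 4}: In the original coordinates, Theorem 1 aligns the filter with ${\bf W}^{-1}{\bf x}_k$. Whenever its bound is small, the regularizer therefore decides \emph{which} matched filter is learned. The choice ${\bf W}={\bf R}$ gives the WLMF. Let ${\bf J}$ represent multiplication by the imaginary unit. The choice ${\bf W}={\bf R}+{\bf JRJ}^T$ discards the complementary covariance and gives the real part of the strictly linear MF. The choice ${\bf W}=\|{\bf R}\|{\bf I}$ gives the unwhitened correlator. In this regime, a widely linear convolution alone does not deliver the WLMF under improper noise: the complementary covariance must also enter the penalty.

\textit{Remark 5}: The proofs of Theorems 1 and 2 use only stationarity and the sign of second derivatives along lines. Every stationary point that violates \eqref{eq:main} or the dichotomy of Theorem 2 is thus a saddle with a direction of strictly negative curvature. We do not show which stationary point gradient descent reaches from a random start, and the zero network is always stationary. Note also that the window in Theorem 1 may contain only part of the pattern, as in \cite{ZKW}. By Corollary 1, global minima have nearly the largest possible contrast.

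\section{Conclusion}
We have shown that the matched filtering interpretation of the convolution-activation-pooling chain follows from the training objective. At any local minimum, and for any width, each sufficiently responsive channel is close to the WLMF of a single window of a pattern. For broadband patterns and full-length filters of prime length, no local minima lie between weak response and nearly optimal SNR, and the lightly regularized matched ones attain the optimal error exponent. The mechanism is that any uncertainty in the pooled position produces ties, and these ties produce a direction of descent. The analysis covers one convolutional layer, two classes, Gaussian noise and the expected loss. Finite training sets, deeper networks and convergence from random initialization are left open.

\end{document}
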